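\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,tcolorbox,hyperref}
\tcbset{colback=white}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\fulldet}{\mathsf{opt}_{\mathrm{full}}^{\mathrm{det}}}
\newcommand{\fullrand}{\mathsf{opt}_{\mathrm{full}}^{\mathrm{rand}}}
\newcommand{\bobl}{\mathsf{opt}_{\mathrm{bandit}}^{\mathrm{obl}}}
\newcommand{\badap}{\mathsf{opt}_{\mathrm{bandit}}^{\mathrm{adap}}}

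\title{The Price of Bandit Feedback for Randomized Learners:\\ Leading Constant and Second-Order Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many more mistakes does a randomized online learner make if it is told only whether each prediction was right? For $k$ labels, Filmus, Hanneke, Mehalel and Moran ['24] proved that the optimal mistake bound grows by a factor of at most $6k$. A factor of $k/2$ was known to be necessary, and the leading constant was left open.

We show that against an adaptive adversary the worst-case factor is
\[
k+(\gamma+o(1))\sqrt{k/\ln k},\qquad \gamma=\sqrt{16\ln\varphi-8/\varphi^{2}}\approx 2.155,
\]
where $\varphi$ is the golden ratio. Thus the leading constant is $1$, and yet bandit feedback can cost strictly more than a factor of $k$. We also show that the leading constant remains $1$ against an oblivious adversary.
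\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In online multiclass classification, a learner sees instances one at a time and predicts one of $k$ labels for each. With \emph{full information} it is then shown the correct label. With \emph{bandit feedback} it finds out only whether it erred. This paper compares the two kinds of feedback in the realizable mistake bound model, for learners that may use randomness.

\subsection{Main questions and results}

We follow the model and notation of Filmus, Hanneke, Mehalel and Moran \cite{FHMM24}. For a concept class $\cH$, the optimal full-information mistake bounds of randomized and deterministic learners are $\fullrand(\cH)$ and $\fulldet(\cH)$. The optimal expected mistake bounds of randomized learners with bandit feedback, against adaptive and oblivious adversaries, are $\badap(\cH)$ and $\bobl(\cH)$. Section~\ref{sec:prelim} contains the definitions. The \emph{price of bandit feedback} is
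\[
\rho(k)=\sup_{\cH}\frac{\badap(\cH)}{\fullrand(\cH)},
\]
where $\cH$ ranges over the concept classes with $k$ labels and $0<\fullrand(\cH)<\infty$.

\subsubsection{Adaptive adversaries}

For deterministic learners the analogous quantity is $(1+o(1))k\ln k$ \cite{Lon20,Gen21}. The main theorem of \cite{FHMM24} is that $\rho(k)=\Theta(k)$. In explicit form,
\begin{equation}\label{eq:known}
k/2\le\rho(k)\le 6k .
\end{equation}
The upper bound is \cite[Theorem~5.1]{FHMM24}, and the lower bound comes from the class of constant functions \cite{DH13}. As \cite{FHMM24} point out, this leaves the leading constant undetermined.

A uniformly random guess discovers the correct label once in $k$ rounds, so $k$ is a natural candidate for the answer. There are two reasons to doubt it. Wrong guesses also carry information, which could make the price smaller. On the other hand, a learner cannot afford to guess uniformly in rounds that are easy to predict, which could make it larger.

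\begin{tcolorbox}
\centering Is the price of bandit feedback smaller than $k$, equal to $k$, or larger than $k$?
\end{tcolorbox}

For large $k$ it is larger, and we determine the excess asymptotically. Put
\[
\varphi=\frac{1+\sqrt5}{2},\qquad \kappa=2\ln\varphi-\varphi^{-2}\approx0.580,\qquad \gamma=\sqrt{8\kappa}\approx 2.155 .
\]

\begin{theorem}[The price of bandit feedback]\label{thm:main}
As $k\to\infty$,
\[
\rho(k)=k+(\gamma+o(1))\sqrt{\frac{k}{\ln k}} .
\]
Furthermore, $\rho(k)\le k+10\sqrt k$ for every $k\ge5$.
\end{theorem}

The factor of $12$ between the two sides of \eqref{eq:known} is thereby reduced to $1+o(1/\sqrt{k\ln k})$. The explicit bound is smaller than $6k$ throughout its range. We prove the upper bounds in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\begin{remark}[Pattern classes]
The bound $6k$ of \cite{FHMM24} holds for the more general pattern classes, and so do our upper bounds. Our lower bound uses finite concept classes. Theorem~\ref{thm:main} is therefore valid for both notions of a class.
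\end{remark}

\subsubsection{Oblivious adversaries}

The lower bound of Theorem~\ref{thm:main} relies on an adaptive adversary, and it compares against a randomized full-information learner. The leading constant depends on neither.

\begin{theorem}[Robustness of the leading constant]\label{thm:robust}
The supremum defining $\rho(k)$ remains $(1+o(1))k$ if $\badap$ is replaced by $\bobl$, or $\fullrand$ is replaced by $\fulldet$, or both.
\end{theorem}

The proof is in Section~\ref{sec:oblivious}. We do not determine the second-order term for these variants.

\subsection{Technical overview}

This subsection is informal, and the proofs do not depend on it.

\subsubsection{Proof idea of the upper bound}

Our learner measures progress in two ways. The first is the full-information mistake bound $v$ of the class, restricted to the labels that were guessed correctly so far. The second is the total weight $W$ of a list of subclasses covering all remaining possibilities, where a subclass with mistake bound $v'$ weighs $\alpha^{v'}$. The potential is $Av+C\ln W$, with $A$ close to $k$, $\alpha=ck$, and $C$ roughly $\sqrt k$.

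If much of the weight favors one label, the learner predicts it, and $C\ln W$ pays for a mistake. Otherwise it guesses almost uniformly. A correct guess then reduces $v$ by about $1$, unless the full-information learner would have predicted that label as well. In that case only $C\ln W$ drops, by at least about $\frac12C\ln k$, so that label must be guessed more often than the others. This adds about $2k/(C\ln k)$ to the price. The second potential has a net cost of its own, namely $C(\ln(1+c)-1+1/c)$. This is smallest at $c=\varphi$, where it equals $C\kappa$. Balancing the two costs gives $\gamma\sqrt{k/\ln k}$.

\subsubsection{Proof idea of the lower bound}

The labels come from a random code indexed by a secret key, and the key is replaced from time to time. The construction has three ingredients.

First, a concept may deviate from its key when a wrong guess rules out the key's label. The label at such a point stays hidden from the bandit learner, and we reuse it as a coordinate of the next key. A full-information learner pays for this symbol when it meets the deviation or when it learns the next key, but never twice.

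Second, a concept may also deviate at correct guesses. Suppose that a key agrees with a fraction $u$ of the correct guesses, and deviates at the same number of wrong guesses. The freedom in placing the deviations leaves more surviving keys than the adversary needs. The surplus is $\Ent(u)+u-u\ln u-1$ nats per correct guess, where $\Ent$ is the binary entropy. This is largest at $u=1/\varphi$, where it again equals $\kappa$.

Third, the adversary spends the surplus on making the label $0$ more likely than the others. This makes the other labels harder to guess. It costs the full-information learner nothing, since that learner predicts $0$ until it knows the key.

\subsection{Related work}

\subsubsection{Deterministic learners}
Auer and Long \cite{AL99} bounded the deterministic price by $O(k\log k)$. Long \cite{Lon20} and Geneson \cite{Gen21} identified its leading constant, and \cite{GT24,GLT25} contain refinements and agnostic versions. Our list of weighted subclasses descends from the weighted copies of a full-information learner in \cite{AL99,Lon20}. The linear class in Section~\ref{sec:oblivious}, and the use of pairwise independence to analyze it, come from \cite{Lon20,Gen21}.

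\subsubsection{Randomized learners}
The question for randomized learners goes back to Daniely and Helbertal \cite{DH13}. The closest work to ours is \cite{FHMM24}, and we know of no improvement on \eqref{eq:known} since. Their proof derandomizes the full-information learner, which loses a factor of $2$, and then applies a minimax bound for prediction with expert advice. We work with the randomized mistake bound directly, through the one-step inequality behind the optimal learner of \cite{FHMM23}. Simulating full information by uniform guessing is a standard device, used for example in \cite{KST08}.

\subsubsection{Other measures of performance}
Regret under bandit feedback is studied in \cite{DH13,RRS24,ECK24}, and PAC sample complexity in \cite{HMMS26}. Those bounds hold up to constant or logarithmic factors, and they do not bear on the constants in \eqref{eq:known}.

\section{Preliminaries}\label{sec:prelim}

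Let $\cX$ be a domain and $\cY$ a set of $k\ge2$ labels. A \emph{pattern} is a finite sequence of examples $(x,y)\in\cX\times\cY$, and $\circ$ denotes concatenation. A \emph{pattern class} is a nonempty set of patterns that is closed under taking subsequences. We identify a concept class $\cH\subseteq\cY^\cX$ with the set of patterns that agree with some $h\in\cH$. The \emph{restriction}
\[
\cP_{x\to y}=\{P:(x,y)\circ P\in\cP\}
\]
of a pattern class $\cP$ is either empty or a pattern class contained in $\cP$.

In each round the adversary presents an instance, and the learner chooses a distribution over $\cY$ as a function of the instance and the history. An \emph{adaptive} adversary sees this distribution and chooses a distribution of its own. The prediction and the correct label are then drawn independently from the two distributions, and both players learn the prediction and whether it was correct. The adversary must be \emph{consistent} with $\cP$. This means that it may give positive probability to $y$ only if some pattern of $\cP$ agrees with all past instances and feedback and continues with the current instance labeled $y$. As in \cite{FHMM24}, this is a condition on the feedback: labels that were drawn but never revealed do not bind the adversary. An \emph{oblivious} adversary fixes a pattern of $\cP$ in advance.

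The quantities $\badap(\cP)$ and $\bobl(\cP)$ are the infimum over learners of the supremum over the respective adversaries of the expected total number of mistakes. The quantity $\fullrand(\cP)$ is defined like $\bobl(\cP)$, except that every label is revealed after the prediction. For $\fulldet(\cP)$ the learner must in addition be deterministic. Clearly
\begin{equation}\label{eq:order}
\bobl(\cP)\le\badap(\cP),\qquad \fullrand(\cP)\le\fulldet(\cP).
\end{equation}

We write $[m]=\{1,\dots,m\}$ and $\Ent(u)=-u\ln u-(1-u)\ln(1-u)$. We use two standard facts.

\begin{fact}[\cite{FS97}]\label{fact:hedge}
Given $N$ deterministic full-information learners and a number $m$, there is a randomized full-information learner that makes at most $m+\sqrt{2m\ln N}+\ln N$ expected mistakes on every sequence on which one of the $N$ learners makes at most $m$ mistakes.
\end{fact}

\begin{fact}[{\cite[Theorem~4.4]{MU05}}]\label{fact:chernoff}
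If $X$ is a sum of independent indicators and $t\ge6\,\Ex X$, then $\Pr[X\ge t]\le2^{-t}$.
\end{fact}

\section{The upper bound}\label{sec:upper}

The upper bounds of Theorem~\ref{thm:main} are contained in the next statement.

\begin{theorem}\label{thm:upper}
For every $\delta>0$ and all sufficiently large $k$, every pattern class $\cP$ with $k$ labels satisfies
\[
\badap(\cP)\le\Bigl(k+(\gamma+\delta)\sqrt{k/\ln k}\Bigr)\cdot\fullrand(\cP).
\]
For every $k\ge5$, the same holds with the factor $k+10\sqrt k$.
\end{theorem}

We abbreviate $v(\cP)=\fullrand(\cP)$, and we may assume that $v(\cP)$ is finite.

\subsection{The learner}

We need the following multiclass form of an observation from \cite{FHMM23}.

\begin{lemma}\label{lem:step}
For every pattern class $\cE$ with $v(\cE)<\infty$ and every instance $x$, there is a distribution $p=p(\cE,x)$ over $\cY$ such that $v(\cE_{x\to y})\le v(\cE)-1+p_y$ whenever $\cE_{x\to y}\neq\emptyset$.
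\end{lemma}

\begin{proof}
Take a learner for $\cE$ with mistake bound $v(\cE)+1/j$, and let $p^{(j)}$ be its distribution when $x$ is the first instance. Its continuation after $(x,y)$ learns $\cE_{x\to y}$ with mistake bound $v(\cE)+1/j-(1-p^{(j)}_y)$. Let $p$ be a limit point of the $p^{(j)}$.
\end{proof}

Fix such a distribution for every $\cE$ and $x$. The \emph{favorite} of $\cE$ at $x$ is a label of largest probability under $p(\cE,x)$, with ties broken in a fixed way. Every other label has probability at most $1/2$. The learner is given in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\begin{tcolorbox}
\textbf{Input:} A pattern class $\cP$ and parameters $\alpha,A,C,\theta>0$.\\
\textbf{Initialize:} A class $\cQ:=\cP$ and a list of classes $\fL:=(\cP)$.\\[1ex]
\textbf{In each round:}
\begin{enumerate}
\item Receive $x$. Let $W=\sum_{\cE\in\fL}\alpha^{v(\cE)}$, and for $y\in\cY$ let
\begin{align*}
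w_y&=\frac1W\sum_{\cE\in\fL\text{ with favorite }y}\alpha^{v(\cE)},
& u_y&=\frac1W\sum_{\cE\in\fL}\alpha^{v(\cE)-1+p_y(\cE,x)},\\
a_y&=A\bigl(1-p_y(\cQ,x)\bigr)+C\ln(1/u_y), & b_y&=C\theta w_y .
\end{align*}
\item If some $z$ has $b_z\ge1$, predict such a $z$. Otherwise predict each $z$ with probability proportional to $1/a_z$.
\item If the prediction $z$ is correct, replace $\cQ$ by $\cQ_{x\to z}$ and every $\cE\in\fL$ by $\cE_{x\to z}$.
\item If it is wrong, replace every $\cE\in\fL$ with favorite $z$ by the $k-1$ classes $\cE_{x\to y}$, $y\ne z$.
\item Delete the empty classes from $\fL$.
\end{enumerate}
\end{tcolorbox}
\caption{The bandit learner. The numbers $a_z$ and $b_z$ are lower bounds on the drop in potential after a correct and a wrong prediction of $z$, respectively.}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:cover}
Against a consistent adversary, neither $\cQ$ nor $\fL$ ever becomes empty.
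\end{lemma}

\begin{proof}
Suppose that $P\circ P'\in\cP$, where $P$ has length $t$ and agrees with the instances and feedback of the first $t$ rounds. We show by induction on $t$ that after round $t$, the pattern $P'$ belongs to $\cQ$ and to some member of $\fL$. Taking $P'$ empty then gives the lemma.

The case $t=0$ is trivial. Otherwise let $(x,y)$ be the last example of $P$. By induction, $(x,y)\circ P'$ belongs to $\cQ$ and to a member of $\fL$ before round $t$. If a pattern class contains $(x,y)\circ P'$, then both the class and its restriction to $x\to y$ contain $P'$. Since $y$ agrees with the feedback, the update retains one of the two.
\end{proof}

\subsection{Analysis of the learner}

\begin{proposition}\label{prop:upper}
Let $\alpha,C,R>0$, and define
\[
A=R-C\ln\alpha,\qquad \theta=1-\frac k\alpha-\frac2{\sqrt\alpha},\qquad
\lambda=-\ln\Bigl(\frac1{C\theta}+\frac1{\sqrt\alpha}\Bigr).
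\]
Suppose that $\theta>0$, $\lambda>0$, $A\ge2C$, and
\begin{equation}\label{eq:condition}
\frac1{C\lambda}+\frac{k}{R-C\ln(1+\alpha/k)}-\frac{C\theta}{R}\le1 .
\end{equation}
Then $\badap(\cP)\le R\cdot v(\cP)$.
\end{proposition}

\begin{proof}
Since $\theta>0$ we have $\alpha>k\ge2$, so the middle denominator in \eqref{eq:condition} is at least $A>0$. Consider the potential
\[
\Phi=A\,v(\cQ)+C\ln W .
\]
It starts at $R\,v(\cP)$, and it is nonnegative by Lemma~\ref{lem:cover}. It therefore suffices to show that in every round, for every label that the adversary may use, the probability of a mistake is at most the expected drop in $\Phi$.

Suppose that the prediction $z$ is correct. By Lemma~\ref{lem:step}, $v(\cQ)$ drops by at least $1-p_z(\cQ,x)$, and $W$ is multiplied by at most $u_z$. So $\Phi$ drops by at least $a_z\ge0$.

Suppose that $z$ is wrong. By convexity, $\alpha^{t-1}\le1/\alpha+2t/\sqrt\alpha$ for $t\in[0,1/2]$. Hence a class with favorite $z$ is replaced by classes whose total weight is at most $k/\alpha+2/\sqrt\alpha=1-\theta$ times its own. So $W$ is multiplied by at most $1-\theta w_z$, and $\Phi$ drops by at least $b_z$.

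\paragraph{Case 1.} Some $z$ has $b_z\ge1$. The learner predicts such a $z$. Then $\Phi$ does not increase, and it drops by at least $1$ on a mistake.

\paragraph{Case 2.} Every $z$ has $b_z<1$. We have
\begin{equation}\label{eq:u}
\frac1\alpha\le u_z\le w_z+\frac1{\sqrt\alpha}\le e^{-\lambda},\qquad \sum_zu_z\le1+\frac k\alpha,
\end{equation}
where the bound on the sum uses $\alpha^{t-1}\le t+1/\alpha$ for $t\in[0,1]$. Thus $\ell_z:=C\ln(1/u_z)$ lies in $[C\lambda,C\ln\alpha]$, and $0<a_z\le R$.

The learner predicts $z$ with probability $\pi_z=1/(Za_z)$, where $Z$ is the normalizing constant. If the correct label is $y$, the probability of a mistake minus the expected drop in $\Phi$ is at most
\[
\sum_{z\ne y}\pi_z(1-b_z)-\pi_ya_y\le\frac1Z\Bigl(\sum_z\frac1{a_z}-\sum_z\frac{b_z}{a_z}-1\Bigr).
\]
We show that the right-hand side is at most $0$. Since $\sum_zw_z=1$, the second sum is at least $C\theta/R$. For the first sum write $p=p(\cQ,x)$, so that $a_z=p_z\ell_z+(1-p_z)(A+\ell_z)$. Convexity of $t\mapsto1/t$ gives
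\[
\sum_z\frac1{a_z}\le\sum_z\frac{p_z}{\ell_z}+\sum_z\frac1{A+\ell_z}\le\frac1{C\lambda}+\sum_zf(u_z),
\qquad f(u)=\frac1{A-C\ln u}.
\]
The function $f$ is increasing on $(0,1]$. It is also concave there, because $f''(u)$ has the sign of $2C-A+C\ln u$. By \eqref{eq:u}, the average of the $u_z$ is at most $(1+\alpha/k)/\alpha\le1$. Therefore
\[
\sum_zf(u_z)\le\frac{k}{R-C\ln(1+\alpha/k)},
\]
and \eqref{eq:condition} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\xi=\sqrt{k/\ln k}$, and take
\[
\alpha=\varphi k,\qquad C=\sqrt{2/\kappa}\,\xi,\qquad R=k+(\gamma+\delta)\xi .
\]
As $k\to\infty$ we have $\theta\to1-1/\varphi=\varphi^{-2}$, $\lambda=(\frac12+o(1))\ln k$, and $A=(1-o(1))k\ge2C$. Also $\ln(1+\varphi)=2\ln\varphi$. The left-hand side of \eqref{eq:condition} is thus
\[
1+\frac\xi k\Bigl(\sqrt{2\kappa}-(\gamma+\delta)+\sqrt{2/\kappa}\,\bigl(2\ln\varphi-\varphi^{-2}\bigr)+o(1)\Bigr)=1-(\delta-o(1))\frac\xi k .
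\]
So Proposition~\ref{prop:upper} applies for large $k$.

For $k\ge5$ take $\alpha=8k$, $C=2\sqrt k$ and $R=k+10\sqrt k$. Then $\theta>0.55$ and $e^{-\lambda}<0.57$, so $\lambda>1/2$. The condition $A\ge2C$ reads $\sqrt k+6-2\ln(8k)\ge0$. This expression is minimized at $k=16$, where it is positive. Finally, the left-hand side of \eqref{eq:condition} is at most $1/\sqrt k+k/(k+5\sqrt k)\le1$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We now prove a matching lower bound. Letting $\kappa_0$ tend to $\kappa$ in the next theorem, and combining it with Theorem~\ref{thm:upper}, gives Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $0<\kappa_0<\kappa$, let $k$ be sufficiently large in terms of $\kappa_0$, and put $\beta=\sqrt{8\kappa_0/(k\ln k)}$. There are finite concept classes $\cH_n$ with $k$ labels such that, as $n\to\infty$,
\begin{enumerate}
\item $\badap(\cH_n)\ge(1-o(1))\bigl(k-2+(k-1)\beta\bigr)n^3$;
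\item $\fullrand(\cH_n)\le(1+o(1))n^3$.
\end{enumerate}
In particular, $\rho(k)\ge k-2+(k-1)\beta$.
\end{theorem}

Throughout the section we use the parameters
\begin{gather*}
\kappa_1=\frac{\kappa_0+\kappa}2,\qquad q=k-1,\qquad Q=k-2,\qquad \ell=\ln(1/\beta),\\
g=\lfloor n/\varphi\rfloor,\qquad M=\lceil(1+2\beta)qn\rceil .
\end{gather*}
The label set is $\cY=\{0\}\cup[q]$. We may assume that $\ell\ge1$, $2\beta q\ge1$ and $Q\ge2$. The number $n$ is sufficiently large in terms of $k$ and $\kappa_0$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$ and $\kappa_0$.

We first describe the adversary, and then build a class with which it is consistent.

\subsection{The adversary}

The adversary plays in \emph{stages}. During a stage it keeps a number $D\ge0$, the \emph{debt}, which starts at $0$. Let
\[
s(t)=\min\{1,\max\{0,t/\ell^2\}\},\qquad \varepsilon(D)=\beta\bigl(1-s(D-1)\bigr).
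\]
In each round the correct label is $0$ with probability $\varepsilon(D)$, and is otherwise uniform in $[q]$. There are four kinds of rounds.
\begin{itemize}
\item A \emph{hit} is a correct nonzero prediction. The debt becomes $\max\{0,D-\kappa_1\}$.
\item A \emph{miss} is a wrong nonzero prediction. The debt is unchanged.
\item A \emph{probe} is a prediction of $0$ while $\varepsilon(D)>0$. The debt grows by $\ln\frac1\beta$ if the prediction is correct, and by $\ln\frac1{1-\beta}$ if it is wrong.
\item An \emph{idle} round is a prediction of $0$ while $\varepsilon(D)=0$. It is always a mistake, and the debt is unchanged.
\end{itemize}
A stage is \emph{completed} at its $n$th hit or \emph{aborted} at its $M$th miss, whichever comes first. The adversary stops at the first aborted stage, or after $n^2$ completed stages.

\begin{lemma}\label{lem:forced}
Every learner makes at least $(1-o(1))(q-1+q\beta)n^3$ expected mistakes against this adversary.
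\end{lemma}

\begin{proof}
Let $R=q-1+q\beta$ and $\Psi(D)=\frac{q\beta}{\kappa_1}\int_0^Ds(t)\,dt$. Consider a round that changes the debt from $D$ to $D'$. We claim that, conditioned on the history and the prediction,
\begin{equation}\label{eq:round}
\Pr[\text{mistake}]\ge R\cdot\Pr[\text{hit}]+\Ex[\Psi(D')-\Psi(D)] .
\end{equation}
This is trivial for an idle round. For the other rounds write $\varepsilon=\varepsilon(D)$ and $\sigma=s(D-1)$.

A nonzero prediction is a hit with probability $p=(1-\varepsilon)/q$. Since $\kappa_1<1$ and $s$ is nondecreasing and vanishes on negative numbers, a hit decreases $\Psi$ by
\[
\frac{q\beta}{\kappa_1}\int_{D-\kappa_1}^Ds(t)\,dt\ge q\beta\sigma=q\beta-q\varepsilon .
\]
So the right-hand side of \eqref{eq:round} is at most $p(q-1+q\varepsilon)=1-\varepsilon^2-p$, while the left-hand side is $1-p$.

A probe increases the debt by at most $\ell$, and in expectation by at most $\varepsilon\ell+2\beta=\beta\ell(1-\sigma+2/\ell)$. On $[D,D+\ell]$ we have $s\le\sigma+2/\ell$. So the right-hand side of \eqref{eq:round} is at most
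\[
\frac{q\beta^2\ell}{\kappa_1}\Bigl(\sigma+\frac2\ell\Bigr)\Bigl(1-\sigma+\frac2\ell\Bigr)\le\frac{q\beta^2\ell}{4\kappa_1}\Bigl(1+\frac4\ell\Bigr)^2 .
\]
As $k\to\infty$ we have $\ell/\ln k\to1/2$, so the last expression tends to $\kappa_0/\kappa_1<1$. The left-hand side of \eqref{eq:round} is at least $1-\beta$. This proves the claim for large $k$.

Each stage starts with $\Psi=0$, and $\Psi$ is nonnegative. Hence its increments over any initial part of a stage have a nonnegative sum. Summing \eqref{eq:round} over the first $t$ rounds and letting $t\to\infty$, we get $\Ex[\text{mistakes}]\ge R\cdot\Ex[\text{hits}]$.

If the play continues forever with positive probability, then the expected number of mistakes is infinite, since each round is a mistake with conditional probability at least $1/2$. Otherwise, almost surely either some stage is aborted or there are $n^3$ hits. An aborted stage has fewer than $n$ hits among its first $M$ nonzero predictions. This has probability at most
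\[
\Pr\bigl[\Bin(M,(1-\beta)/q)<n\bigr]=e^{-\Omega(n)},
\]
because $(1+2\beta)(1-\beta)>1$. A union bound over the $n^2$ stages finishes the proof.
\end{proof}

\paragraph{The domain.}
A \emph{word} is a possible record of the predictions and feedback in the non-idle rounds of a stage, up to some moment. It determines the debt. A word is \emph{complete} if its stage is completed, and \emph{open} if its stage has not ended.

Probes occur only when $D<\ell^2+1$, so the debt never exceeds $\ell^2+\ell+1$. The total debt $\Lambda$ added by the probes of a word therefore satisfies
\begin{equation}\label{eq:debt}
\Lambda\le\kappa_1n+\ell^2+\ell+1 .
\end{equation}
Each probe adds at least $\beta$. Thus there is an integer $T$ with $n<T=O(n)$ such that all words are shorter than $T$.

A \emph{stem} is a sequence $S$ of fewer than $n^2$ complete words. The domain $\cX$ consists of all pairs $(S,F)$ of a stem and an open word. In each round, the adversary presents the pair formed by the words of the completed stages and the word of the current stage. In particular, it repeats the instance after an idle round.

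We group the $n^2$ stages into $n$ \emph{blocks} of $n$ consecutive stages. The instance $(S,F)$ belongs to stage $|S|+1$ and to the block containing that stage. We call this block the \emph{current block} of $S$, and we call earlier blocks \emph{finished}.

An instance \emph{lies on} a stem $S=(F_1,\dots,F_m)$ if it has the form $((F_1,\dots,F_{j-1}),F)$, where $j\le m$ and $F$ is a proper prefix of $F_j$. The entry of $F_j$ that follows $F$ records a prediction and its feedback at this instance. Accordingly we call the instance a hit, a miss or a probe of $S$.

\subsection{A random code}

Let $d=ng+T$. A \emph{key} is an element of $[Q]^d$. For every key $a$ and instance $x=(S,F)$, draw a label $\psi(a,x)$ independently, as follows. Let $D$ be the debt of $F$. If $\varepsilon(D)>0$, the label is $0$ with probability $\beta$ and is otherwise uniform in $[q]$. If $\varepsilon(D)=0$, it is uniform in $[q]$.

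Given a stem $S$, a key $a$ has a \emph{conflict} at $x$ if $x$ lies on $S$ and the label $\psi(a,x)$ contradicts the feedback recorded there. The key \emph{qualifies} in a stage of $S$ if in that stage it has
\begin{center}
no conflicts at probes, exactly $n-g$ conflicts at hits, and at most $g$ conflicts at misses.
\end{center}
The constant $\kappa$ enters through the following estimate, whose proof we postpone to Section~\ref{sec:technical}.

\begin{lemma}\label{lem:qualify}
A given key qualifies in a given stage of a given stem with probability at least $Q^{-g}$.
\end{lemma}

For every key $a$ and every nonempty stem $(F_1,\dots,F_j)$, toss an independent biased coin. For any stem that begins with $F_1,\dots,F_j$, we say that $a$ \emph{passes} stage $j$ if it qualifies there and this coin shows heads. By Lemma~\ref{lem:qualify} we can choose the biases so that the probability of passing is exactly $Q^{-g}$. For a fixed stem, these events are independent across stages and keys.

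We need some key to survive, but we also need few keys to explain what a full-information learner has seen. The latter is a list decoding property. A \emph{view} consists of
\begin{itemize}
\item a stem $S$;
\item a set $I\subseteq[d]$ of coordinates, each with a prescribed value in $[Q]$;
\item a set $U$ of at most $d+n^2$ examples with nonzero labels, whose instances are distinct and belong to the current block of $S$.
\end{itemize}
A key $a$ \emph{fits} the view if the following hold, with conflicts taken with respect to $S$.
\begin{enumerate}[(i)]
\item It has the prescribed values on $I$.
\item It passes all stages of $S$ in the current block.
\item At least $d-T-|I|$ instances of $U$ are not conflicts of $a$.
\item For every $(x,y)\in U$ such that $x$ is not a conflict of $a$, we have $\psi(a,x)=y$.
\end{enumerate}

\begin{lemma}\label{lem:code}
There is an outcome of $\psi$ and the coins such that:
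\begin{enumerate}[(a)]
\item for every stem and every block, some key passes all stages of the stem in that block;
\item at most $6Q^T$ keys fit any given view.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed stem and block, (a) fails with probability at most $(1-Q^{-ng})^{Q^d}\le e^{-Q^T}$.

Fix a view, and suppose that its stem $S$ has $j$ stages in the current block. Fix one of the $Q^{d-|I|}$ keys $a$ satisfying (i). Condition on the coins of $a$, and on which instances are conflicts of $a$. This determines whether (ii) and (iii) hold, and the values $\psi(a,x)$ remain independent.

Condition (ii) holds with probability $Q^{-jg}$. When it holds, exactly $jg$ hits of the current block are not conflicts. If (iii) holds too, then at least $d-T-|I|-jg$ instances of $U$ are neither conflicts nor hits. At such an instance, each nonzero label has conditional probability at most $1/Q$. Indeed, at a correct probe $\psi(a,x)=0$. At a miss, the recorded prediction is excluded and the other $Q$ nonzero labels are equally likely. At any other such instance, all $q$ nonzero labels are equally likely. Hence $a$ fits with probability at most
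\[
Q^{-jg}\cdot Q^{-(d-T-|I|-jg)}=Q^{T+|I|-d}.
\]
The number of fitting keys is thus a sum of independent indicators with expectation at most $Q^T$. By Fact~\ref{fact:chernoff}, (b) fails for this view with probability at most $2^{-6Q^T}$.

There are $e^{O(n)}$ words, $e^{O(n^3)}$ stems and instances, and $e^{O(n^5)}$ views. Since $Q^T\ge2^n$, the lemma follows from a union bound.
\end{proof}

From now on we fix such an outcome.

\subsection{The concept class}

A concept $h\in\cH_n$ is specified by the following data.
\begin{itemize}
\item An instance $(S^\star,F^\star)$. The instances $(S^\star,F)$, where $F$ is a prefix of $F^\star$ (possibly $F^\star$ itself), are called \emph{free}. There are at most $T$ of them.
\item An arbitrary label for each free instance.
\item Keys $a_1,\dots,a_{n+1}$. If block $i$ is finished in $S^\star$, then $a_i$ is the lexicographically first key that passes all stages of $S^\star$ in that block. If $i$ is the current block, then $a_i$ is any key that passes all stages of $S^\star$ in that block. The later keys are arbitrary.
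\end{itemize}
Let $x$ be an instance of block $i$ that is not free. If its stem is not a prefix of $S^\star$, then $h(x)=0$. Otherwise $x$ has one of three types, where conflicts are those of $a_i$ with respect to $S^\star$.
\begin{itemize}
\item A \emph{regular} instance is one that is not a conflict. Here $h(x)=\psi(a_i,x)$.
\item A \emph{patch} is a conflict at a hit. Here $h(x)$ is the recorded prediction.
\item A \emph{carrier} is a conflict at a miss. Suppose that $x$ is the $j$th carrier of block $i$ and that the recorded prediction is $z$. Then $h(x)$ is the $a_{i+1}(j)$th smallest element of $[q]\setminus\{z\}$.
\end{itemize}
These cases are exhaustive, since $a_i$ has no conflicts at probes of block $i$. A block has at most $n(n-g)$ patches and at most $ng<d$ carriers. The label of a carrier of block $i$ encodes one coordinate of $a_{i+1}$.

\begin{lemma}\label{lem:consistent}
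The adversary is consistent with $\cH_n$.
\end{lemma}

\begin{proof}
Suppose that the current instance is $(S^\star,F^\star)$, and that the adversary gives positive probability to $y$. Consider a concept specified by this instance. Suitable keys exist by Lemma~\ref{lem:code}(a). Give the current instance the label $y$, and give every other free instance the label that was drawn in its last round.

Every instance presented so far is free or lies on $S^\star$. By construction, the concept agrees with the feedback of all non-idle rounds. An idle round reveals only that an instance with $\varepsilon(D)=0$ has a nonzero label. At such an instance neither the adversary nor $\psi$ uses the label $0$, and patches and carriers never have the label $0$. So the concept agrees with the idle rounds too.
\end{proof}

Once the adversary stops, it may continue according to any concept that agrees with the feedback.

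\subsection{Learning the class with full information}

We describe a deterministic learner that receives a short advice string in advance. It must handle instances that arrive in any order.

\begin{lemma}\label{lem:advice}
There is a family of $e^{O(n^2)}$ deterministic full-information learners such that on every sequence labeled by a concept of $\cH_n$, one of them makes at most $n^3+O(n^2)$ mistakes.
\end{lemma}

\begin{proof}
Fix the sequence and a target concept $h$, with data as above. The learner remembers all examples. Let $S$ be the longest stem of an instance that has appeared with a nonzero label; initially $S$ is empty. Then $S$ is always a prefix of $S^\star$. We say that the learner is in \emph{epoch $i}$ while the current block of $S$ is $i$.

In epoch $i$ the learner can compute $a_1,\dots,a_{i-1}$ from $S$. It therefore knows $h$ on all instances of blocks $1,\dots,i-1$, except for the carriers of block $i-1$. It also knows which instances these carriers are, and how each of them encodes a coordinate of $a_i$. Call an instance \emph{relevant} in epoch $i$ if it belongs to block $i$ or is a carrier of block $i-1$.

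A \emph{clue for $a_i$} is a carrier of block $i-1$, or a regular instance of block $i$ with a nonzero label. The learner need not recognize clues. When epoch $i$ begins, at most $ng+1<d$ clues for $a_i$ have appeared: carriers of block $i-1$, and possibly the instance that started the epoch.

\paragraph{Decoding.}
Suppose that the $d$th distinct clue for $a_i$ appears during epoch $i$. We show that advice with $e^{O(n)}$ possible values lets the learner find $a_i$ at that moment.

The first part of the advice is the number of distinct relevant instances that have appeared with a nonzero label by that moment. It is at most $d+n^2+T$. It identifies the moment, since the count has just increased.

The second part is the word $F^\circ$ that follows $S$ in $S^\star$, where $F^\circ=F^\star$ if $S=S^\star$. The learner now forms a view with stem $S$. The set $I$ consists of the coordinates of $a_i$ revealed by carriers of block $i-1$, with their values. The set $U$ consists of the observed examples of block $i$ with nonzero labels, omitting the at most $T$ instances $(S,F)$ in which $F$ is a prefix of $F^\circ$.

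We check that $a_i$ fits this view. Conditions (i) and (ii) are immediate. The stem of each instance in $U$ is a prefix of $S$. Because of the omission, no instance of $U$ is free, and an instance of $U$ lies on $S^\star$ if and only if it lies on $S$. So the instances of $U$ that are not conflicts of $a_i$ with respect to $S$ are exactly the regular ones, which gives (iv). They are also exactly the observed clues in block $i$ that were not omitted. There are at least $d-|I|-T$ of these, which gives (iii). Finally, $U$ contains at most $d$ clues and at most $n^2$ conflicts, so $|U|\le d+n^2$.

The third part of the advice is the index of $a_i$ among the at most $6Q^T$ keys that fit the view.

If epoch $i$ never sees a $d$th clue, the advice for block $i$ says so. Over all blocks there are $e^{O(n^2)}$ advice strings, and each defines one learner. A learner whose advice cannot be carried out predicts arbitrarily.

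\paragraph{Predictions.}
In epoch $i$, the learner knows the label of every repeated or irrelevant instance, and predicts it. On a new relevant instance $x$, it predicts $0$ if $a_i$ has not been decoded. If $a_i$ has been decoded, there are three cases. On a carrier of block $i-1$, it predicts the label determined by $a_i$. On an instance of block $i$ whose stem is a prefix of $S$, it predicts $\psi(a_i,x)$. Otherwise it predicts $0$.

\paragraph{Mistakes.}
Assume that the advice is correct. The stem $S$ grows in at most $n^2$ rounds, and we count all of them as mistakes. Consider any other mistake, made in epoch $i$ on an instance $x$. Then $x$ is new and relevant. Its stem is a prefix of $S$, since otherwise both the prediction and the label would be $0$. If $x$ is regular or a carrier of block $i-1$, then $a_i$ has not been decoded and the label is nonzero, so $x$ is a clue for $a_i$. If $x$ is a carrier of block $i$, then it is a clue for $a_{i+1}$. Otherwise $x$ is a patch or is free.

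So each of these mistakes occurs on a new patch, on a new free instance, or on a new clue for some $a_j$ that appears in an epoch $i\le j$ before $a_j$ is decoded. For each $j\le n+1$ there are at most $d$ such clues, since $a_j$ is decoded as soon as the $d$th one appears. As $d=ng+T$, the total number of mistakes is at most
\[
n^2+n^2(n-g)+T+(n+1)d=n^3+O(n^2). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Item~1 follows from Lemmas~\ref{lem:forced} and~\ref{lem:consistent}. Lemma~\ref{lem:advice} and Fact~\ref{fact:hedge} give $\fullrand(\cH_n)\le n^3+O(n^{5/2})$, which is Item~2. The class has more than one concept, so $\fullrand(\cH_n)>0$. The bound on $\rho(k)$ follows by letting $n\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:qualify}}\label{sec:technical}

Let $p$ be the probability of qualifying. The three requirements concern disjoint sets of instances, so $p$ is a product of three factors.

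A key avoids a conflict with probability $\beta$ at a correct probe, and with probability $1-\beta$ at a wrong probe. The first factor is therefore $e^{-\Lambda}$, which is at least $e^{-\kappa_1n-O(1)}$ by \eqref{eq:debt}.

At a hit or a miss, $\psi(a,x)$ equals the recorded prediction with probability $(1-\beta)/q$ or $1/q$. The second requirement asks for exactly $g$ such equalities among the $n$ hits. So the second factor is at least
\[
\binom ng\Bigl(\frac{1-\beta}q\Bigr)^g\Bigl(1-\frac1q\Bigr)^n .
\]

The third requirement asks for at most $g$ such equalities among fewer than $M$ misses. Since $2\beta q\ge1$ we have $M-g\ge qn$. So the third factor is at least
\[
\Pr[\Bin(M,1/q)\le g]\ge\binom Mgq^{-g}\Bigl(1-\frac1q\Bigr)^M\ge\frac{n^g}{g!}\Bigl(1-\frac1q\Bigr)^M .
\]

Let $u=1/\varphi$. By Stirling's formula, uniformly over stems and stages,
\begin{align*}
\frac1n\ln(Q^gp)\ge{}&\bigl[\Ent(u)+u-u\ln u-1\bigr]-\kappa_1\\
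&+\Bigl[u\ln\frac{(1-\beta)Q}q+1+\bigl(1+(1+2\beta)q\bigr)\ln\Bigl(1-\frac1q\Bigr)\Bigr]-o(1)
\end{align*}
as $n\to\infty$. The second bracket tends to $0$ as $k\to\infty$. Since $1-u=u^2$, the first bracket equals
\[
(2u+2u^2)\ln\varphi-u^2=2\ln\varphi-\varphi^{-2}=\kappa .
\]
As $\kappa>\kappa_1$, we get $Q^gp\ge1$ once $k$ is large and $n$ is large in terms of $k$. \qed

\section{Oblivious adversaries}\label{sec:oblivious}

Theorem~\ref{thm:robust} will follow from a lower bound for linear functions, the class used against deterministic learners in \cite{Lon20,Gen21}.

\begin{proposition}\label{prop:linear}
Let $p\ge3$ be prime, and let $\cH$ consist of the maps $x\mapsto\langle a,x\rangle$ on $\mathbb F_p^d$, for $a\in\mathbb F_p^d$. Then $\fulldet(\cH)\le d$, and as $d\to\infty$,
\[
\bobl(\cH)\ge(1-o(1))\,\frac{(p-1)\ln p}{1+\ln p}\,d .
\]
\end{proposition}

\begin{proof}
A full-information learner need err only on instances outside the span of the earlier ones. This gives the first claim.

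For the second, fix a bandit learner, and draw the target $a$ and the instances $x_1,x_2,\dots$ independently and uniformly. Given the history, $a$ is uniform on the set $V$ of vectors that agree with the feedback. Consider a round that starts with $|V|>d$, and let $\tau_y$ be the fraction of $V$ that gives the new instance the label $y$. Two distinct vectors agree on a uniform instance with probability $1/p$. Hence, conditioned on the history,
\[
\Ex\sum_y(\tau_y-1/p)^2=\Ex\sum_y\tau_y^2-1/p\le1/|V| .
\]
The prediction $z$ is therefore correct with probability
\[
\Ex\,\tau_z\le\Ex\max_y\tau_y\le\eta:=1/p+1/\sqrt d .
\]
For large $d$ we have $\eta\le1/2$. By concavity, the expected drop in $\ln|V|$ is then $\Ex\Ent(\tau_z)\le\Ent(\eta)$.

Let $N$ be the number of rounds that start with $|V|>d$. If $\Ex N$ is finite, then $\ln|V|$ almost surely drops by at least $d\ln p-\ln d$ during these rounds. So in any case $\Ex N\ge(d\ln p-\ln d)/\Ent(\eta)$. The expected number of mistakes is at least $(1-\eta)\Ex N$. Truncating the sequence and fixing the random choices, we obtain
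\[
\bobl(\cH)\ge\frac{(1-\eta)(d\ln p-\ln d)}{\Ent(\eta)} .
\]
It remains to note that $\eta\to1/p$ and $\Ent(1/p)\le(1+\ln p)/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
By \eqref{eq:order}, each of the ratios in question lies between $\bobl/\fulldet$ and $\badap/\fullrand$. The upper bound thus follows from Theorem~\ref{thm:upper}. For the lower bound, apply Proposition~\ref{prop:linear} with the largest prime $p\le k$. By the prime number theorem, $p=(1-o(1))k$. If one wants all $k$ labels to be used, one can add a single instance on which every label is allowed. This raises $\fulldet$ by at most $1$.
\end{proof}

\section{Open questions and future work}

\paragraph{The second-order term for oblivious adversaries.}
The concepts of Section~\ref{sec:lower} deviate from their keys at places that depend on the learner's predictions, which an oblivious adversary cannot arrange. For prime $k$, our results place the oblivious price between $k-O(k/\ln k)$ and $k+O(\sqrt{k/\ln k})$. Is it below $k$?

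\paragraph{Few labels.}
We have $\rho(2)=1$, since the two kinds of feedback coincide for two labels. What is $\rho(3)$, and what is the least $k$ with $\rho(k)>k$?

\paragraph{Explicit hard classes.}
The classes of Theorem~\ref{thm:lower} are very large and are built from a random code. It would be interesting to find a natural class for which bandit feedback costs more than a factor of $k$.

\end{document}
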